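# A Short Exactness Proof for Inverter VAR Control with Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

*Abstract*—Farivar, Clarke, Low and Chandy showed that a second-order cone relaxation of inverter VAR control on a radial network is exact. The result requires that loads may be over-satisfied, and that every line of nonzero impedance have positive resistance and nonnegative reactance. We give a simpler proof under these conditions. When power is measured at the midpoint of each line, the relaxed constraint on a squared current $\ell$ becomes $\ell\ge F(\ell)$ with $F$ nondecreasing, and nothing else prevents $\ell$ from being lowered. So $F(\ell)$ is feasible whenever $\ell$ is, and optimality forces $\ell=F(\ell)$ on every line of positive resistance. The proof needs no small parameter, continuity argument or duality. It also bounds the slack of a feasible point by its suboptimality.

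## I. INTRODUCTION

Inverters can regulate the voltage of a distribution feeder by adjusting their reactive power. Choosing these adjustments optimally is a nonconvex problem, because the DistFlow equations of Baran and Wu [2] contain a quadratic equality for each line. Farivar, Clarke, Low and Chandy [1] weakened these equalities to inequalities. They showed that, when loads may receive more than they demand, the resulting convex problem is exact.

Their proof supposes that one inequality is strict. It shifts the current, the line flow and the two adjacent loads by prescribed multiples of a small $\varepsilon$, and obtains a cheaper feasible point. The feasibility check is left to the reader in [1]. It is carried out in [3], constraint by constraint, and ends with a choice of $\varepsilon$ small enough to preserve the strict inequality. The same argument is presented in [4] and extended to line shunts in [5]. Dai [6] recently recast it as a sign test on Lagrange multipliers. Related theorems hold in the bus injection model [7], [8], and they reach the present problem through an equivalence of the two models [9].

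In this paper we replace the perturbation argument by one substitution and one application of a monotone map. After stating the problem (Section II), we rewrite it in terms of midpoint flows. Feasibility of the improved point can then be read off, on all lines at once, and the only nonlinear computation is the expansion of one square (Section III). Section IV uses two-bus circuits to explain the hypotheses.

The earlier proof is already elementary, so the gain is modest. The direction in which we move a feasible point is that of [1]. Our contribution is the choice of coordinates in which that move changes $\ell$ alone, together with an explicit step that is feasible by monotonicity. The ingredients have precedents:

- Charging half of a line's loss to each end is the fictitious nodal demand of approximate dispatch models [10], [11].
- Our identity (11) is a midpoint form of the fact that the cone slack is the same at both ends of a line [5, Lemma 1].
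- The implication $F(\ell)\le\ell\Rightarrow F(F(\ell))\le F(\ell)$ is the familiar step from Tarski's fixed-point theorem [12]. Monotone maps on voltages have been applied to radial power flow in [13].

We are not aware of an earlier proof that combines them in this way. The proof below relies on no cited result.

## II. PROBLEM FORMULATION

### A. Power flow equations and constraints

The feeder is a tree with buses $\{0\}\cup V$ and lines $E$, directed away from the substation bus $0$. Line $(i,j)$ has impedance $z_{ij}=r_{ij}+\mathbf{i}x_{ij}$, sending-end power $S_{ij}=P_{ij}+\mathbf{i}Q_{ij}$ and squared current magnitude $\ell_{ij}$. Bus $j$ has squared voltage magnitude $v_j$, complex generation $s_j^g$ and complex load $s_j^c$. A star denotes conjugation. An inequality between complex numbers applies to real and imaginary parts separately.

For each $(i,j)\in E$, the DistFlow equations are

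$$S_{ij}=\sum_{k:(j,k)\in E}S_{jk}+z_{ij}\ell_{ij}+s_j^c-s_j^g, \tag{1}$$

$$v_j=v_i-2\,\mathrm{Re}(z_{ij}^*S_{ij})+|z_{ij}|^2\ell_{ij}, \tag{2}$$

$$\ell_{ij}=|S_{ij}|^2/v_i. \tag{3}$$

The sum in (1) is empty at a terminal bus, which replaces the artificial leaves of [1]. The voltage $v_0>0$ is given, and for $j\in V$ we require

$$s_j^c\ge\underline s_j^c, \tag{4}$$

$$\underline s_j^g\le s_j^g\le\overline s_j^g,\qquad \underline v_j\le v_j\le\overline v_j, \tag{5}$$

where $\underline v_j>0$. The absence of an upper bound in (4) is *load over-satisfaction*. The bounds (5) describe the inverter ranges. Equal bounds describe fixed solar outputs and capacitor settings.

### B. Line parameters

We assume that

**(A)** every line has either $r_{ij}>0$ and $x_{ij}\ge0$, or $z_{ij}=0$.

The sign conditions are not stated in [1], but its proof uses them. The need for $x_{ij}\ge0$ was pointed out in [14]. We admit $z_{ij}=0$ because the feeder studied in [1] has five such lines.

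### C. Volt/VAR optimization problem

For given real weights $\alpha_i$, the cost is

$$J=\sum_{(i,j)\in E}r_{ij}\ell_{ij}+\sum_i\alpha_iv_i. \tag{6}$$

The *original problem* minimizes $J$ over $(S,v,s^g,s^c)$ subject to (1), (2), (4) and (5), where $\ell_{ij}$ is an abbreviation for the right side of (3).

Two points of interpretation deserve mention. First, over-satisfaction is allowed in the original problem as well as in the relaxation. Second, the operating limits are those of the relaxed problem [1, (17)–(25)]. Both conventions are implicit in the proof in [1], and Section IV shows why they matter.

## III. EXACTNESS OF THE RELAXATION

The *relaxed problem* treats $\ell$ as a further variable and replaces (3) by

$$\ell_{ij}\ge|S_{ij}|^2/v_i. \tag{7}$$

**Theorem 1** (Farivar, Clarke, Low and Chandy [1]): *The relaxed problem is convex. Under (A) it is exact: if $(S,\ell,v,s^g,s^c)$ is any optimal solution, then (7) is an equality on every line with $z_{ij}\neq0$, and $(S,v,s^g,s^c)$ is optimal for the original problem.*

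*Proof:* Since $v_i>0$, (7) is the second-order cone constraint $\|(2P_{ij},2Q_{ij},\ell_{ij}-v_i)\|_2\le\ell_{ij}+v_i$, as noted in [1]. Everything else is linear, so the problem is convex.

Substitute $S_{ij}=M_{ij}+\tfrac12z_{ij}\ell_{ij}$, so that $M_{ij}$ is the flow at the midpoint of the line. Use (1) to eliminate the loads. In the variables $(M,\ell,v,s^g)$, the constraints (4), (2) and (7) become

$$\underline s_j^c+\tfrac12\sum_{e\ni j}z_e\ell_e\;\le\; s_j^g+M_{ij}-\sum_{k:(j,k)\in E}M_{jk}, \tag{8}$$

$$v_i-v_j=2\,\mathrm{Re}(z_{ij}^*M_{ij}), \tag{9}$$

$$\ell_{ij}\ge F_{ij}(\ell_{ij}),\qquad F_{ij}(t):=\frac{4|M_{ij}|^2+|z_{ij}|^2t^2}{2(v_i+v_j)}, \tag{10}$$

where $e$ runs over the lines incident on $j$. To obtain (10), expand the square and use (9):

$$v_i\ell_{ij}-\bigl|M_{ij}+\tfrac12z_{ij}\ell_{ij}\bigr|^2=\tfrac12(v_i+v_j)\bigl(\ell_{ij}-F_{ij}(\ell_{ij})\bigr). \tag{11}$$

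Given a feasible point, keep $M,v,s^g$ and replace every $\ell_{ij}$ by $F_{ij}(\ell_{ij})\in[0,\ell_{ij}]$. The new point is feasible:

- (5) and (9) do not involve $\ell$;
- the left side of (8) does not increase, since $z_e\ge0$;
- (10) persists, since $F_{ij}$ is nondecreasing on $[0,\infty)$, so that $F_{ij}(\ell_{ij})\ge F_{ij}(F_{ij}(\ell_{ij}))$.

The cost falls by $\sum r_{ij}\bigl(\ell_{ij}-F_{ij}(\ell_{ij})\bigr)$, a sum of nonnegative terms. At an optimum every term is therefore zero. By (A) and (11), equality holds in (7) wherever $z_{ij}\ne0$. On the other lines $\ell_{ij}$ does not enter (1), (2) or (6). Thus $(S,v,s^g,s^c)$ is feasible for the original problem and attains the minimum of its relaxation, so it is optimal. ∎

The explicit step also says how nearly tight a nearly optimal point must be.

**Corollary 2:** *Assume (A), and let $J_{\min}$ be the optimal value of the relaxed problem. Every feasible point of the relaxed problem, with cost $J$, satisfies*

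$$\sum_{(i,j)\in E}\frac{2v_i}{v_i+v_j}\;r_{ij}\left(\ell_{ij}-\frac{|S_{ij}|^2}{v_i}\right)\le J-J_{\min}.$$

*Proof:* By (11), the left side is the fall in cost in the proof of Theorem 1. The new point is feasible, so its cost is at least $J_{\min}$. ∎

*Remark 1:* The step fixes $v$ and $s^g$, does not increase $\ell$ or $S$, and does not decrease $s^c$. The exactness proof therefore still applies after any of the following changes, although the first two may destroy convexity:

- (5) is replaced by any constraints on $(v,s^g)$ that keep $v$ positive;
- the demands $\underline s_j^c$ depend on $v$, as in the load models of [1];
- upper limits are placed on the currents or on the substation flow $\sum_jQ_{0j}$.

*Remark 2:* The proof does not use the tree structure. On a mesh, the right side of (8) acquires one term for each incoming line, and bus shunts add terms in $v$ alone. The step also lowers any cost that is strictly increasing in each $\ell_{ij}$, nonincreasing in $s^c$ and independent of $S$, unless (7) is already tight on all lines. For $z\ge0$ and positive voltages, this proves the tightness of (7) in the more general setting of [3, Theorem 1].

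## IV. EXAMPLES

Each circuit below has one line, with $v_0=v_1=1$, $\alpha=0$, $\underline s^c=0$ and fixed generation $s^g$ at bus 1. Equations (1) and (2) reduce to

$$s^c=s^g+S-z\ell,\qquad 2\,\mathrm{Re}(z^*S)=|z|^2\ell.$$

*Over-satisfaction in the original problem.* Take $z=1$ and $s^g=1$. The relaxed optimum is $S=\ell=0$, $s^c=1$. If the load is instead held at its demand $0$, the two equations force $\ell=2$ and $S=1$, which violates (3). So the theorem fails if the original problem has fixed loads.

*Positive resistance.* Take $z=\mathbf i$ and $s^g=\mathbf i$. The cost is identically zero, so the feasible point $S=s^c=\mathbf i/2$, $\ell=1$ is optimal. It has $|S|^2=1/4$, and (2) fails when this value is used for $\ell$. So purely reactive lines cannot be admitted in (A).

*A lower limit on substation reactive flow.* The model in [1, Section II] mentions such a limit, but its relaxed problem omits it. Take $z=1+2\mathbf i$ and $s^g=\mathbf i$, and impose $Q\ge3/8$. The two equations and (4) give $P\ge\ell$ and $P+2Q=5\ell/2$. Hence $Q\le3\ell/4$ and $\ell\ge1/2$. The unique relaxed optimum is

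$$\ell=\tfrac12,\qquad S=\tfrac12+\tfrac38\mathbf i,\qquad s^c=\tfrac38\mathbf i,$$

and there $|S|^2=25/64<\ell$. So this limit cannot be added to the theorem.

## V. CONCLUSION

In midpoint variables, the voltage equations do not involve the currents. With over-satisfiable loads and nonnegative line parameters, the balance constraints only bound the currents from above. Their only lower bound is the monotone inequality $\ell\ge F(\ell)$, and minimizing the loss makes it an equality on every resistive line. Under (A), this proves the exactness theorem of [1] and bounds the slack at every feasible point of the relaxation.

## REFERENCES

[1] M. Farivar, C. R. Clarke, S. H. Low and K. M. Chandy, "Inverter VAR control for distribution systems with renewables," *Proc. IEEE SmartGridComm*, 2011.

[2] M. E. Baran and F. F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Delivery*, vol. 4, no. 1, pp. 735–743, 1989.

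[3] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification—Part I," *IEEE Trans. Power Systems*, vol. 28, no. 3, pp. 2554–2564, 2013.

[4] S. H. Low, "Convex relaxation of optimal power flow—Part II: Exactness," *IEEE Trans. Control of Network Systems*, vol. 1, no. 2, 2014. Version with proofs: arXiv:1405.0814.

[5] F. Zhou and S. H. Low, "A note on branch flow models with line shunts," arXiv:2003.10083, 2020.

[6] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[7] S. Bose, D. F. Gayme, S. H. Low and K. M. Chandy, "Optimal power flow over tree networks," *Proc. Allerton Conference*, 2011.

[8] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optimization*, vol. 24, no. 4, 2014.

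[9] S. Bose, S. H. Low, T. Teeraratkul and B. Hassibi, "Equivalent relaxations of optimal power flow," *IEEE Trans. Automatic Control*, vol. 60, no. 3, pp. 729–742, 2015.

[10] F. Li and R. Bo, "DCOPF-based LMP simulation: Algorithm, comparison with ACOPF, and sensitivity," *IEEE Trans. Power Systems*, vol. 22, no. 4, 2007.

[11] M. Garcia, R. Baldick and S. Siddiqi, "A general economic dispatch problem with marginal losses," arXiv:1811.06572, 2018.

[12] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Mathematics*, vol. 5, pp. 285–309, 1955.

[13] K. Dvijotham, E. Mallada and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties and equivalent algorithms," arXiv:1706.05290, 2017.

[14] T. Ding, B. Zeng and R. Bo, "A modification of sufficient conditions to ensure the exact conic relaxation," arXiv:1505.03247, 2015.
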